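# Multilevel domain decomposition for entropic unbalanced optimal transport: a uniform global rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain decomposition is an efficient solver for entropic unbalanced optimal transport on large grids, but its convergence theory does not account for this efficiency. We introduce a multilevel variant and prove that it reduces the optimality gap by a fixed factor in every iteration, from every initialization. The result holds for the squared Euclidean cost and positive Hölder densities sampled on a cube in any dimension. The factor does not depend on the resolution, the number of cells, the strength of the marginal penalty or the regularization, which may be as small as the squared pixel size. Balanced transport is included. In its simplest form, an iteration costs two Sinkhorn iterations and a linear amount of further work. At pixel-scale regularization, accuracy $\delta$ on $N$ pixels is reached in $O(N\log(1/\delta)\sqrt{\log(N/\delta)})$ operations.

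## 1 Introduction

### 1.1 Motivation

**Entropic unbalanced optimal transport.** For measures $\mu$ on $X$ and $\nu$ on $Y$, a cost $c$ and parameters $\varepsilon,\lambda>0$, consider

$$\min_{\pi\ge0}\ \langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)+\lambda\,\mathrm{KL}(\mathrm P_X\pi|\mu)+\lambda\,\mathrm{KL}(\mathrm P_Y\pi|\nu).\tag{1}$$

Here $\mathrm P_X\pi$ and $\mathrm P_Y\pi$ are the marginals of $\pi$, and $\lambda=\infty$ stands for balanced transport. In imaging, $X=Y$ is a grid of width $h$ in the unit cube and $c$ is the squared distance. Mass is then moved over distances up to about $\sqrt\lambda$ and blurred over distances $\sqrt\varepsilon$, so one wants $\varepsilon\approx h^2$. The Sinkhorn algorithm [11] needs at least of order $\min(1,\lambda)/\varepsilon$ iterations per digit of accuracy (Remark 3.13).

**Domain decomposition.** Benamou [1] proposed to solve transport problems by repeated optimization on the cells of a partition. Bonafini and Schmitzer [3] proved linear convergence of the entropic version, with a factor exponentially close to one in $1/\varepsilon$. Medina, Nguyen and Schmitzer [19] extended the method to (1), where cells interact through a background measure. They prove convergence on finite spaces without a rate, and their guaranteed parallel step size is the inverse number of cells.

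Within a coarse-to-fine scheme these methods are very fast in experiments. As noted in [20], a theoretical explanation is missing. The underlying question is whether cell problems on several scales can solve (1) in a number of iterations that stays bounded as the problem grows.

**Known rates.** In geometric settings the Sinkhorn algorithm contracts by $1-\Theta(\varepsilon)$ at best [2, 10]. Momentum improves the local spectral gap to its square root [7]. Optimizing an additive constant in the dual removes one slow mode of the unbalanced iteration [22].

The back-and-forth method [14] preconditions the unregularized dual with a Laplacian, and a global rate $O(k^{-1/2})$ is known for a variant [16]. Interior point methods solve entropic transport in time almost linear in the number of admissible pairs $(x,y)$ [8].

The theory of nonlinear subspace correction [23] requires two-sided curvature bounds in a fixed norm. The curvature of the entropic dual depends exponentially on the error divided by $\varepsilon$, so this theory gives no uniform global rate here.

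### 1.2 Outline

We answer the question affirmatively for a multilevel modification of the algorithm of [19]. Section 2 collects the background.

**The algorithm and its rate.** Section 3.1 makes two changes. First, the background measure reacts to the dual variable of the cell problem. The parallel step size $1/2$ is then always admissible (Section 3.2). Second, every cell of every multiscale layer contributes one number, its truncated relative mass mismatch. Only layers between the lengths $\sqrt\varepsilon$ and $\min(1,\sqrt\lambda)$ are used. This step is a nonlinear version of the preconditioner of Bramble, Pasciak and Xu [4]. Our main result, Theorem 3.2, gives a global contraction factor independent of $h$, $\varepsilon$, $\lambda$ and the partition.

**Convergence analysis.** Section 3.3 proves that the discrete optimal plan is comparable to Gaussians of width $\sqrt\varepsilon$, up to the boundary. For balanced transport between continuous densities, estimates of this kind are known in the interior [13] and on $C^{1,\alpha}$ domains [9]. For grids we adapt Caffarelli's perturbation scheme [5], and we treat the boundary by reflection as in [15].

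Section 3.4 attaches to an arbitrary iterate a local length $r(x)$ above which it behaves like the optimizer, and bounds $\int r^2$. Section 3.5 shows that the layers above $r$ act as they would for a linear elliptic equation. Because of the truncation, the layers below $r$ cause only a small error.

**Implementation.** Section 4 derives the operation count.

## 2 Background

### 2.1 Setting and notation

Fix $d\ge1$, $\sigma\in(0,1)$ and $M\ge4$. We measure lengths in units of the transport length or the side of the domain, whichever is smaller.

**Assumption 2.1.**

1. $Q=[0,L]^d$ with $L\in\mathbb N$, and $h=2^{-n}\le1$. With $\Gamma=h(\mathbb Z+\frac12)^d$ we have $X=Y=\Gamma\cap Q$, $N=|X|$ and $c(x,y)=|x-y|^2/2$.
2. $\mu(x)=h^df(x)$ and $\nu(y)=h^dg(y)$. The functions $\log f$ and $\log g$ are bounded by $M$ and $\sigma$-Hölder with constant $M$ on $Q$.
3. $h^2/M\le\varepsilon\le1$ and $\lambda\in[1,\infty]$. Either $L=1$ or $\lambda\le M$. If $\lambda=\infty$, then $\mu$ and $\nu$ have equal mass.

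Small penalties on the unit cube correspond to large $L$, see Remark 3.3. We use the following conventions.

- The constants in $\lesssim$, $\asymp$, $O(\cdot)$, and generic constants $C,c'>0$, depend only on $d,\sigma,M$.
- $|\rho|$ is the mass of a measure $\rho$. Balls $B(z,R)$ are closed, $B_R=B(0,R)$, and $\|\cdot\|$ is the norm of $L^2(Q)$.
- $H=2^{-m}$ is the smallest power of two with $H\ge\max(h,\sqrt\varepsilon)$. Thus $H^2\asymp\varepsilon$.
- A function is *symmetric* if it is even and $2L$-periodic in each coordinate. Functions on $Q$ or $X$ are extended symmetrically to $\mathbb R^d$ or $\Gamma$.
- $\Phi(s)=e^s-1-s$ and $\kappa=\lambda/(\lambda+\varepsilon)$. Formulas at $\lambda=\infty$ are read as limits.

### 2.2 Entropic unbalanced optimal transport

Up to an additive constant, the dual objective of (1) is [11]

$$D(\alpha,\beta)=-\varepsilon\langle e^{(\alpha\oplus\beta-c)/\varepsilon},\mu\otimes\nu\rangle+\lambda\langle1-e^{-\alpha/\lambda},\mu\rangle+\lambda\langle1-e^{-\beta/\lambda},\nu\rangle .$$

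Let $\alpha^c(y)=-\varepsilon\log\sum_xe^{(\alpha(x)-c(x,y))/\varepsilon}\mu(x)$, and define $\beta^c$ in the same way with $\nu$. For fixed $\alpha$ the best $\beta$ is $\kappa\alpha^c$. We work with the concave function $F(\alpha)=D(\alpha,\kappa\alpha^c)$ and put

$$\mu_\alpha=e^{-\alpha/\lambda}\mu,\qquad \nu_\alpha=e^{-\alpha^c/(\lambda+\varepsilon)}\nu,\qquad p_\alpha(x|y)=e^{(\alpha(x)+\alpha^c(y)-c(x,y))/\varepsilon}\mu(x).$$

The plan of $\alpha$ is $\pi_\alpha(x,y)=p_\alpha(x|y)\nu_\alpha(y)$, with first marginal $\rho_\alpha$. Expectation under $p_\alpha(\cdot|y)$ is written $\mathbb E_\alpha[\cdot|y]$. Direct computation gives

$$F(\alpha+v)-F(\alpha)=\lambda\langle1-e^{-v/\lambda},\mu_\alpha\rangle+(\lambda+\varepsilon)\big\langle1-\mathbb E_\alpha[e^{v/\varepsilon}|\cdot]^{\varepsilon/(\lambda+\varepsilon)},\nu_\alpha\big\rangle .\tag{2}$$

In particular $\nabla F(\alpha)=\mu_\alpha-\rho_\alpha$. A Sinkhorn iteration is the map

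$$\mathsf S\alpha=\kappa(\kappa\alpha^c)^c=\alpha+\kappa\varepsilon\log(\mu_\alpha/\rho_\alpha).\tag{3}$$

It does not decrease $F$.

The function $F$ has a maximizer $\alpha_*$, which is unique (up to a constant if $\lambda=\infty$). We replace the index $\alpha_*$ by $*$. Then $\rho_*=\mu_*$, and $\pi_*$ solves (1). Expanding $D$ at its maximum expresses the gap as

$$G(\alpha):=F(\alpha_*)-F(\alpha)=\varepsilon\mathrm{KL}(\pi_*|\pi_\alpha)+\lambda\mathrm{KL}(\mu_*|\mu_\alpha)+\lambda\mathrm{KL}(\nu_*|\nu_\alpha),$$

where the last two terms are absent for $\lambda=\infty$.

We also need the lifted kernel

$$\tilde p_\alpha(x|y)\propto f(x)e^{(\alpha(x)-c(x,y))/\varepsilon},\qquad x\in\Gamma,\ y\in\mathbb R^d,$$

normalized to a probability on $\Gamma$. For $x,y\in Q$, the point $x$ is the closest of its mirror images to $y$. The sum of $e^{-c(\cdot,y)/\varepsilon}$ over these images is therefore comparable to $e^{-c(x,y)/\varepsilon}$. It follows that

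$$p_\alpha\lesssim\tilde p_\alpha\ \text{ on }X\times Y,\qquad \mathbb E_\alpha[k|y]\asymp\sum_{x\in\Gamma}k(x)\tilde p_\alpha(x|y)\tag{4}$$

for symmetric $k\ge0$ and $y\in\Gamma$. Here $\mathbb E_\alpha[k|\cdot]$ is extended symmetrically.

### 2.3 Multilevel partitions

**Definition 2.2 (Layers and cells).** For $0\le\ell\le m$, the *basic cells* of layer $\ell$ are the dyadic cubes of side $R_\ell=2^{-\ell}$. Each vertex $z\in R_\ell\mathbb Z^d\cap Q$ defines a *composite cell* $K$, the union of the basic cells of $Q$ that touch $z$. We write $z_K=z$ and $R_K=R_\ell$. The piecewise multilinear hat function of this vertex is $\chi_K$. The set of composite cells of all layers is $\mathcal K$.

For symmetric $U$, let $I_\ell U$ be the piecewise multilinear function on layer $\ell$ whose value at a vertex $z$ is the mean of $U$ over $z+[-R_\ell,R_\ell]^d$. Grid functions are regarded as constant on pixels for this purpose. The following estimates are classical [4, 21]. We recall the argument to show that they are uniform in $L$.

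**Lemma 2.3.** For symmetric $U\in H^1_{\rm loc}$ and real numbers $t_K$,

$$\sum_\ell R_\ell^{-2}\|U-I_\ell U\|^2\lesssim\|\nabla U\|^2,\qquad \Big\|\sum_Kt_K\chi_K\Big\|_{H^1(Q)}^2\lesssim\sum_Kt_K^2R_K^{d-2}.$$

*Proof.* The operator $I_\ell$ is local, bounded on $L^2$ and exact on affine functions. Hence $\|U-I_\ell U\|\lesssim\min(\|U\|,R_\ell^2\|D^2U\|)$. Split the Fourier series of $U$ at frequency $1/R_\ell$, apply one bound to each part, and sum over $\ell$. This gives the first estimate.

For the second, let $w_\ell$ be the part of the sum on layer $\ell$, and let $\ell\le k$. Multilinear functions are harmonic, so integration by parts on the basic cells of layer $\ell$ leaves only boundary terms. Inverse estimates then give

$$\Big|\int_Q\nabla w_\ell\cdot\nabla w_k\Big|\lesssim2^{-(k-\ell)/2}\,\frac{\|w_\ell\|}{R_\ell}\,\frac{\|w_k\|}{R_k}.$$

Summation bounds the gradient. The $L^2$ bound follows from $\sum_\ell R_\ell^2\le2$. ∎

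## 3 Multilevel domain decomposition for unbalanced optimal transport

### 3.1 Formulation of the algorithm

Let $(X_J)_{J\in\mathcal J}$ be any partition of $X$. At a potential $\alpha$, the *cell subproblem* on $X_J$ is to maximize $F(\alpha+v)$ over functions $v$ supported in $X_J$.

Equivalently, one maximizes $D$ over the first potential on $X_J$ and the second potential $\beta$ on $Y$. Let $\nu_{-J}$ be the $Y$-marginal of the part of $\pi_\alpha$ outside the cell. It enters through the term $-\varepsilon\langle e^{(\beta-\kappa\alpha^c)/\varepsilon},\nu_{-J}\rangle$. The cell problem of [19] has the linearization $-\langle\beta,\nu_{-J}\rangle$ in its place. With the exponential term both Sinkhorn half-steps on a cell are explicit, so the inner Newton iteration of [19] is not needed.

**Definition 3.1 (Normalization).** If $L=1$, let $\mathsf N\alpha=\mathsf S\alpha+t$, where the constant $t$ maximizes $F$, as in [22]. Explicitly,

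$$t=\frac{\lambda(\lambda+\varepsilon)}{2\lambda+\varepsilon}\log\frac{|\mu_{\mathsf S\alpha}|}{|\nu_{\mathsf S\alpha}|},$$

and $t=0$ for $\lambda=\infty$. If $L>1$, let

$$\mathsf N\alpha=\mathsf S\big((\alpha\vee a_-)\wedge a_+\big),\qquad a_-=\frac{\min\mathsf S0}{1-\kappa^2},\quad a_+=\frac{\max\mathsf S0}{1-\kappa^2}.$$

A potential is *normalized* if it lies in the range of $\mathsf N$.

> **Algorithm 1: Multilevel domain decomposition**
>
> **Input:** any $\alpha_{\rm init}:X\to\mathbb R$ and a weight $\theta>0$. Set $\alpha^0=\mathsf N\alpha_{\rm init}$. Given $\alpha=\alpha^k$:
>
> 1. For all $J\in\mathcal J$ in parallel, choose $v_J$ supported in $X_J$ with
> $$F(\alpha+v_J)\ge F\big(\alpha+(\mathsf S\alpha-\alpha)1_{X_J}\big).$$
> 2. For all $K\in\mathcal K$ in parallel, set
> $$t_K=R_K^2\max\Big\{-1,\ 1-\frac{\langle\chi_K,\rho_\alpha\rangle}{\langle\chi_K,\mu_\alpha\rangle}\Big\}.$$
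> 3. Set $\alpha^{k+1}=\mathsf N\big(\alpha+\tfrac14\sum_Jv_J+\theta\sum_Kt_K\chi_K\big)$.

Step 1 allows anything from the exact cell solution to the *explicit variant* $v_J=(\mathsf S\alpha-\alpha)1_{X_J}$. The partition may change between iterations.

**Theorem 3.2 (Uniform global convergence).** Let Assumption 2.1 hold. There are $\theta_0,c_*>0$, depending only on $d,\sigma,M$, such that for every $\theta\in(0,\theta_0]$ and every initialization, Algorithm 1 satisfies

$$G(\alpha^{k+1})\le(1-c_*\theta)\,G(\alpha^k)\quad\text{for all }k\ge0,\qquad G(\alpha^0)\lesssim L^d .$$

The proof is completed in Section 3.5.

**Remark 3.3 (Arbitrary penalties on the unit cube).** Suppose that $\lambda<1$ on the unit cube, with $\varepsilon\ge h^2/M$ and $\max(h^2,\varepsilon)\le\lambda/4$. Dilate by the power of two $L$ with $1\le\lambda L^2<4$. The parameters become $hL$, $\varepsilon L^2$ and $\lambda L^2$, and the Hölder constants decrease.

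Multiplying both measures by $L^d$ shifts the potentials by a constant and multiplies $G$ by a constant. Algorithm 1 commutes with this change. Assumption 2.1 now holds, so the contraction factor is uniform over all $\lambda\in(0,\infty]$. In the omitted range $\varepsilon\gtrsim\lambda$, the map $\mathsf S$ is already a uniform contraction, with factor $\kappa^2$ in the supremum norm.

### 3.2 Properties of the cell subproblem

**Proposition 3.4 (The step size $1/2$).** Put $V(v)=F(\alpha+v)-F(\alpha)$. If the functions $v_J$ have disjoint supports, then

$$V\Big(\tfrac12\sum_Jv_J\Big)\ge\tfrac12\sum_JV(v_J).$$

This holds on arbitrary finite spaces, for every cost and all $\varepsilon,\lambda$.

*Proof.* For $x\ne x'$,

$$\partial_x\partial_{x'}F(\alpha)=\frac\kappa\varepsilon\sum_yp_\alpha(x|y)p_\alpha(x'|y)\nu_\alpha(y)\ge0 .$$

Thus $F$ is supermodular, a known feature of transport duals [17]. On functions with disjoint supports, $V$ is therefore superadditive if they have the same constant sign, and subadditive if they have opposite signs. With concavity,

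$$2V\Big(\tfrac12\sum v_J\Big)\ge V\Big(\sum v_J^+\Big)+V\Big(-\sum v_J^-\Big)\ge\sum\big(V(v_J^+)+V(-v_J^-)\big)\ge\sum V(v_J).\quad∎$$

**Corollary 3.5.** The functions of step 1 satisfy

$$F\Big(\alpha+\tfrac12\sum_Jv_J\Big)-F(\alpha)\ge\tfrac12P_f,\qquad P_f:=\varepsilon\sum_{x\in X}\big(\sqrt{\mu_\alpha(x)}-\sqrt{\rho_\alpha(x)}\big)^2 .$$

*Proof.* Keep $\beta=\kappa\alpha^c$ fixed, so that $D$ is separable in $x$. Replacing $\alpha(x)$ by $\mathsf S\alpha(x)$ increases $D$ by

$$(\lambda+\varepsilon)\big[\kappa\mu_\alpha+(1-\kappa)\rho_\alpha-\mu_\alpha^\kappa\rho_\alpha^{1-\kappa}\big](x).$$

Since $\kappa\ge1/2$, the weighted arithmetic–geometric mean inequality gives $\mu_\alpha^\kappa\rho_\alpha^{1-\kappa}\le(2\kappa-1)\mu_\alpha+2(1-\kappa)\sqrt{\mu_\alpha\rho_\alpha}$. So the increase is at least the summand of $P_f$ at $x$. Sum over each cell and apply Proposition 3.4. ∎

**Lemma 3.6 (Normalized potentials).** One has $F\circ\mathsf N\ge F$ and $\mathsf N\alpha_*=\alpha_*$. Every normalized $\alpha$ has the following properties.

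1. It extends to a symmetric function on $\mathbb R^d$ such that $|x|^2/2-\alpha$ is convex. The oscillations and Lipschitz constants of $\alpha$ and $\alpha^c$ on $Q$ are $O(1)$.
2. $\mu_\alpha(x)\asymp h^d\asymp\nu_\alpha(y)$.
3. If $L=1$, then $|\mu_\alpha|=|\rho_\alpha|$. If $L>1$, then $|\alpha|\lesssim1$.

*Proof.* Let $L>1$. For constants $a$ we have $\mathsf Sa=\mathsf S0+\kappa^2a$, so $\mathsf Sa_+\le a_+$. By (3), $\nabla F(a_+)\le0$, and concavity gives $F(\alpha\vee a_+)\le F(a_+)$. Supermodularity now yields $F(\alpha\wedge a_+)\ge F(\alpha)$. The argument for $a_-$ is the same. Hence $F\circ\mathsf N\ge F$, which is immediate for $L=1$. The identity $\mathsf N\alpha_*=\alpha_*$ follows from uniqueness if $\lambda<\infty$, and from (3) if $\lambda=\infty$.

The formula for $\beta^c$ defines a function on $Q$ with $D^2\beta^c\le\mathrm{Id}$ and $x-\nabla\beta^c(x)\in Q$. Its outer normal derivative on each face is nonnegative, so reflection creates only concave kinks. Thus $|x|^2/2-\kappa\beta^c$ is convex on $\mathbb R^d$, and likewise $|x|^2/2-\alpha^c$.

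Let $L=1$. All transforms are $\sqrt d$-Lipschitz. If $\bar\alpha$ is a value of $\alpha$, then $\alpha=\bar\alpha+O(1)$ and $\alpha^c=-\bar\alpha+O(1)$. The optimal constant enforces $|\mu_\alpha|=|\nu_\alpha|=|\rho_\alpha|$. This gives $\bar\alpha/\lambda=O(1)$ and hence item 2.

Let $L>1$. On $Q$ both transforms of $0$ equal $-\frac d2\varepsilon\log\varepsilon+O(\varepsilon)$. Since $1-\kappa\asymp\varepsilon$, we get $\mathsf S0=O(\varepsilon)$ and $a_\pm=O(1)$. So $\alpha$ and $\alpha^c$ are $O(1)$ on $Q$. Bounded semiconcave functions on $\mathbb R^d$ are Lipschitz, which completes the proof. ∎

### 3.3 Regularity of the optimal potential

Let $\varphi=|x|^2/2-\alpha_*$, with convex conjugate $\varphi^*$, and put

$$\Delta(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0 .$$

Then $\tilde p_*(x|y)\propto f(x)e^{-\Delta(x,y)/\varepsilon}$.

**Proposition 3.7.** There is $A=A(d,\sigma,M)\ge1$ such that for all $x,z\in\mathbb R^d$ and $y\in\partial\varphi(z)$,

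$$A^{-1}|x-z|^2-A\varepsilon\le\Delta(x,y)\le A|x-z|^2+A\varepsilon.\tag{5}$$

By Lemma 3.6, the symmetric functions $f_*=fe^{-\alpha_*/\lambda}$ and $g_*=ge^{-\alpha_*^c/(\lambda+\varepsilon)}$ have uniformly bounded and uniformly $\sigma$-Hölder logarithms. Let $\tilde\pi$ be the sum of the mirror images of $\pi_*$, with $x$ and $y$ reflected together. Its marginals on $\Gamma$ are $h^df_*$ and $h^dg_*$. By (4),

$$\tilde\pi(x,y)\lesssim h^d\,\frac{e^{-\Delta(x,y)/\varepsilon}}{\sum_{x'\in\Gamma}e^{-\Delta(x',y)/\varepsilon}}.\tag{6}$$

Spreading each atom of $\tilde\pi$ uniformly over its pair of pixels gives a measure $\bar\pi$.

**Lemma 3.8 (Improvement of flatness).** For each $A_0\ge1$ there are $\delta_1,\vartheta\in(0,1)$ and $C$, depending also on $A_0$, with the following property. Let $y_0\in\partial\varphi(z)$ and $\omega=f_*(z)/g_*(y_0)$. Let $q$ be a quadratic polynomial with

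$$\det D^2q=\omega,\qquad A_0^{-1}\le D^2q\le A_0,\qquad|\varphi-q|\le\delta R^2\ \text{ on }B(z,R).$$

Suppose that $\delta$ and $\eta:=R^\sigma+H/R$ are at most $\delta_1$. Then some quadratic polynomial $q'$ with $\det D^2q'=\omega$ satisfies

$$|D^2q'-D^2q|\le C(\delta+\eta^{1/3}),\qquad|\varphi-q'|\le\big(\tfrac\delta2+C\eta^{1/3}\big)(\vartheta R)^2\ \text{ on }B(z,\vartheta R).$$

*Proof.* Translate $z$ to $0$ and subtract the affine part of $q$ from $q$ and $\varphi$. This translates the variable $y$. Convexity gives $|y_0|\lesssim\sqrt\delta R$ and shows that $\varphi$ is $CR$-Lipschitz on $B_{3R/4}$.

*Step 1: concentration.* For small $c_1$ and $\delta_1$, and $|y|\le3c_1R$, convexity gives $\Delta(x,y)\gtrsim R|x|$ for $|x|\ge R/2$. So $\Delta(\cdot,y)$ vanishes at a point of $B_{R/2}$, and the denominator in (6) is $\gtrsim(H/h)^de^{-CHR/\varepsilon}$. For large $C'$, the pairs with $|y|\le2c_1R$ and $\Delta>C'HR$ therefore have $\tilde\pi$-mass $\lesssim R^de^{-c'R/H}$.

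Next choose $c_2$, and decrease $\delta_1$, so that $\varphi$ is $(c_1R/4)$-Lipschitz on $B_{4c_2R}$. Let $x\in B_{2c_2R}$ and $|y|>2c_1R$. In the denominator of (6), keep only the points within distance $H$ of $x+c_2Ry/|y|$. This gives

$$\tilde\pi(x,y)\lesssim h^d(h/H)^de^{-c_2R|y|/(2\varepsilon)},$$

so these pairs also have mass $\lesssim R^de^{-c'R/H}$.

On the region that remains, spreading over pixels changes $\Delta$ by $O(hR)$. Thus, with $\tau=CHR$, outside a set of $\bar\pi$-mass $O(\eta^{d+1}R^d)$,

$$x\in B_{c_2R}\ \text{ or }\ y\in B_{c_1R}\quad\Longrightarrow\quad y\in B_{3c_1R}\ \text{ and }\ \Delta(x,y)\le\tau.\tag{7}$$

The marginal densities of $\bar\pi$ are $f_*(z)(1+O(\eta))$ on $B_R$ and $g_*(y_0)(1+O(\eta))$ on $B_{3c_1R}$.

*Step 2: comparison with a Monge–Ampère solution.* Choose $c_3,c_4>0$ such that the convex set $\Omega=\{\varphi<c_3R^2\}$ satisfies $B_{c_4R}\subset\Omega\subset B_{c_2R}$. Put $\bar\varphi=\varphi-c_3R^2$. Let $\zeta$ be the convex Alexandrov solution of $\det D^2\zeta=\omega$ in $\Omega$ with zero boundary values [12]. Then $|\zeta|\lesssim R^2$. We claim

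$$|\bar\varphi-\zeta|\lesssim\eta^{1/3}R^2\quad\text{in }\Omega.\tag{8}$$

For the lower bound, take $t=1+\sqrt\eta$ and $W_s=\{x\in\Omega:\bar\varphi<t\zeta-s\}$ for $s\ge0$. Let $l$ be a supporting affine function of $t\zeta$ at a point of $W_{s+\tau}$, with slope $y$. The convex set $\{\bar\varphi-l<-s\}$ meets $\Omega$ but not $\partial\Omega$, so it lies in $W_s$. Since $\min(\bar\varphi-l)<-s-\tau$, this set contains every $x$ with $\Delta(x,y)\le\tau$. In particular $y\in\partial\varphi(\Omega)\subset B_{c_1R}$. By (7), up to the exceptional mass, everything that arrives in $\partial(t\zeta)(W_{s+\tau})$ comes from $W_s$.

For the upper bound, take $t=1-\sqrt\eta$ and $W_s=\{x\in\Omega:t\zeta<\bar\varphi-s\}$. Let $x\in W_{s+\tau}$ and $\Delta(x,y)\le\tau$. Let $l$ be the supporting affine function of $\bar\varphi$ with slope $y$. Then $t\zeta-l$ is less than $-s$ at $x$ and nonnegative on $\partial\Omega$. Its minimum is attained in $W_s$, so $y\in\partial(t\zeta)(W_s)$. By (7), up to the exceptional mass, everything that leaves $W_{s+\tau}$ arrives in $\partial(t\zeta)(W_s)\cap B_{3c_1R}$.

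The set $\partial(t\zeta)(W)$ has volume $t^d\omega|W|$. In both cases the mass balance therefore gives

$$|W_{s+\tau}|\le(1-\tfrac12\sqrt\eta)\,|W_s|+C\eta^{d+1}R^d .$$

After $O(\eta^{-1/2}\log(1/\eta))$ steps we obtain $|W_s|\lesssim(\eta R)^d$ for some $s\lesssim\sqrt\eta\log(1/\eta)R^2$.

If some $x_0$ lies in $W_{s+b}$, then $|W_s|\gtrsim(b/R)^d$. In the first case this holds because $\bar\varphi-l$ is $CR$-Lipschitz, where $l$ supports $t\zeta$ at $x_0$. In the second case, convexity of $\zeta$ and the Lipschitz bound on $\varphi$ show that $W_s$ contains $x_0+c'bR^{-2}(\Omega-x_0)$. Hence $W_{s+C\eta R^2}$ is empty in both cases, and (8) follows.

*Step 3: Taylor expansion.* We use the interior estimates for the Monge–Ampère equation with constant right-hand side and zero boundary values [12]. After rescaling to $R=1$, they bound all derivatives of $\zeta$ on $B_{c_4/2}$ in terms of $c_4$, $\omega$ and $d$.

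Since $\det D^2q=\det D^2\zeta$, the function $\xi=\zeta+c_3R^2-q$ solves a linear uniformly elliptic equation with smooth coefficients there. Schauder estimates and (8) give

$$|D^2\xi|+R|D^3\xi|\lesssim\delta+\eta^{1/3}\quad\text{on }B_{c_4R/4}.$$

Let $q'$ be the second-order Taylor polynomial of $\zeta+c_3R^2$ at $0$. On $B_{\vartheta R}$ we have $|\varphi-q'|\le C(\eta^{1/3}+\vartheta^3\delta)R^2$. A small $\vartheta$ finishes the proof. ∎

*Proof of Proposition 3.7.* Suppose that for each $j$ there is an instance in which (5) fails with $A=j$ at some $z_j$ and $y_j\in\partial\varphi_j(z_j)$. Translate both variables so that $z_j=0$, and normalize $\varphi_j(0)=0$. Lemma 3.6 gives

$$\Delta_j(x,y_j)=|x|^2/2+O(1+|x|).\tag{9}$$

Hence $\varepsilon_j\to0$.

Along a subsequence, $\varphi_j$, $f_{*,j}$ and $g_{*,j}$ converge locally uniformly to limits $\varphi_\infty$, $f_\infty$ and $g_\infty$. The function $\varphi_\infty-|x|^2/2$ is bounded. By (6), the measures $\tilde\pi_j$ have uniformly Gaussian tails in $x-y$, and locally they concentrate where $\Delta_j$ is small. A subsequential limit is thus supported on the graph of $\partial\varphi_\infty$ and has marginals $f_\infty$ and $g_\infty$.

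Almost every $y$ is a subgradient at exactly one point. Therefore $\int_{\partial\varphi_\infty(W)}g_\infty=\int_Wf_\infty$ for Borel sets $W$, and $\det D^2\varphi_\infty\asymp1$ in the Alexandrov sense. By Caffarelli's theorems [5, 12], such a function with bounded sections is strictly convex and locally $C^{1,\gamma}$ for some $\gamma>0$. It is $C^2$ if the right-hand side is also locally Hölder. Here the right-hand side is $f_\infty/g_\infty(\nabla\varphi_\infty)$, so $\varphi_\infty\in C^2$. Choose $A_0$ with $2A_0^{-1}<D^2\varphi_\infty(0)<A_0/2$.

Fix small $\delta_0,\eta_0>0$, then a small $R^{(0)}$, and let $j$ be large. We have $y_j\to\nabla\varphi_\infty(0)$ and $\omega_j\to\det D^2\varphi_\infty(0)$. Rescale the Hessian of the Taylor polynomial of $\varphi_\infty$ at $0$ to have determinant $\omega_j$. The result $q_0$ satisfies $|\varphi_j-q_0|\le\delta_0(R^{(0)})^2$ on $B_{R^{(0)}}$.

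Apply Lemma 3.8 at the radii $R^{(k)}=\vartheta^kR^{(0)}$, as long as $R^{(k)}\ge H_j/\eta_0$. The values of $\eta^{1/3}$ and the resulting errors $\delta^{(k)}$ have total sum $O(\delta_0+(R^{(0)})^{\sigma/3}+\eta_0^{1/3})$. By induction, all $\delta^{(k)}$ stay small and all Hessians $D^2q_k$ stay between $A_0^{-1}$ and $A_0$.

Convexity gives $|y_j-\nabla q_k(0)|\lesssim\sqrt{\delta^{(k)}}R^{(k)}$. Hence $\Delta_j(x,y_j)\asymp|x|^2$ for $R^{(k+1)}\le|x|\le R^{(k)}$, and so for $H_j/\eta_0\le|x|\le R^{(0)}$. For smaller $x$, convexity gives $0\le\Delta_j\lesssim\varepsilon_j$. For larger $x$, convexity and (9) give $\Delta_j\asymp|x|^2$. None of these constants depends on $j$, which is a contradiction. ∎

For each $y\in\mathbb R^d$ choose $x_y$ with $y\in\partial\varphi(x_y)$. Lemma 3.6 gives $|x_y-y|\lesssim1$.

**Corollary 3.9 (Gaussian bounds).** For $x\in\Gamma$ and $y,y'\in\mathbb R^d$,

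$$(h/H)^de^{-A|x-x_y|^2/\varepsilon}\lesssim\tilde p_*(x|y)\lesssim(h/H)^de^{-|x-x_y|^2/(A\varepsilon)},\tag{10}$$

$$|x_y-x_{y'}|+H\asymp|y-y'|+H.\tag{11}$$

There is a constant $C_0$ such that for all $z$ and all $R\ge C_0H$,

$$h^d\,\#\{y\in\Gamma:x_y\in B(z,R)\}\asymp R^d.\tag{12}$$

*Proof.* The bounds (10) follow from (5) and $h\lesssim\sqrt\varepsilon$. One half of (11) follows from (5) and the identity $\Delta(x_y,y')+\Delta(x_{y'},y)=(y-y')\cdot(x_y-x_{y'})$. For the other half, put $R=|x_y-x_{y'}|+H$. The affine function $\Delta(\cdot,y')-\Delta(\cdot,y)$ has slope $y-y'$ and is $O(R^2)$ on $B(x_y,R)$.

This argument applies to any two points of the graph of $\partial\varphi$. Every $z$ has a subgradient, so (12) follows. ∎

### 3.4 The local scale of the error

Fix a normalized $\alpha$, and write

$$u=\alpha-\alpha_*,\qquad G=G(\alpha),\qquad w=\sum_Kt_K\chi_K,\qquad b_K=\langle\chi_K,\mu_\alpha-\rho_\alpha\rangle .$$

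Put

$$P_c=\sum_Kt_Kb_K=\langle w,\nabla F(\alpha)\rangle,\qquad\mathcal E=G+P_c .$$

We have $\langle\chi_K,\mu_\alpha\rangle\asymp R_K^d$. The definition of $t_K$ and Lemma 2.3 give

$$|t_K|\le R_K^2,\qquad\|w\|_{H^1(Q)}^2\lesssim\sum_Kt_K^2R_K^{d-2}\lesssim P_c.\tag{13}$$

In particular $w$ and $\nabla w$ are $O(1)$.

Define $\gamma(y)=\varepsilon\log\mathbb E_*[e^{u/\varepsilon}|y]-\mathbb E_*[u|y]\ge0$. Formula (2) at $\alpha_*$, with $e^s-1\ge s$ and $\rho_*=\mu_*$, yields

$$G\ge\lambda\langle\Phi(-u/\lambda),\mu_*\rangle+\langle\gamma,\nu_*\rangle.\tag{14}$$

Let $R\ge H$. By (13), the layers with $R_\ell<R$ contribute $O(R)$ to $\nabla w$. The remaining layers, if there are any, sum to a function that is multilinear on cubes of side between $R$ and $2R$. An inverse estimate gives a constant $C_1=C_1(d)$ with

$$\sup_{B(z,R)}|\nabla w|\le C\Big(R^{-d}\int_{B(z,CR)}|\nabla w|^2\Big)^{1/2}+\tfrac12C_1R.\tag{15}$$

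Set $a=1/(16A)$. Let $T_0\ge2\sqrt d$ be a large constant, to be fixed in the next proof. We call a ball $B(z,R)$ with $R\ge T_0H$ *calm* if

$$\operatorname*{osc}_{B(z,R)\cap\Gamma}u\le aR^2\qquad\text{and}\qquad\sup_{B(z,R)}|\nabla w|\le C_1R,$$

and *rough* otherwise. Rough balls have radius $O(1)$. The *error scale* is

$$r(x)=\sup\{(2R-|x-z|)_+:B(z,R)\text{ rough}\},\qquad\sup\emptyset=0 .$$

It is symmetric, $1$-Lipschitz and $O(1)$. Every ball $B(z,R)$ with $R\ge\max(r(z),T_0H)$ is calm.

Suppose that all balls around $z$ of radius at least $R$ are calm. Then, for $x,x'\in\Gamma$,

$$|u(x)-u(x')|\lesssim|x-x'|\,(R+|x-z|+|x'-z|)+\varepsilon,\tag{16}$$

with a constant independent of $T_0$. To see this, note that $u$ is $\varphi$ minus a convex function. By (5), for each $x$ there is a vector $\xi_x$ with

$$u(x')\le u(x)+\xi_x\cdot(x'-x)+A(|x'-x|^2+\varepsilon)\quad\text{for all }x'.$$

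Test this with coordinate steps of length comparable to $R+|x-z|$. Calmness gives $|\xi_x|\lesssim R+|x-z|$, and (16) follows.

**Lemma 3.10 (Energy estimate).** With $U=I_mu$,

$$\int_Qr^2+\|\nabla U\|^2+H^{-2}h^d\sum_{x\in X}|u(x)-U(x)|^2\lesssim\mathcal E .$$

*Proof. Step 1: rough balls carry energy.* Call a rough ball $B(z,R)$ *maximal* if all concentric balls of radius at least $2R$ are calm. Each rough ball lies in a concentric maximal one. We claim that a maximal ball satisfies

$$R^{d+2}\lesssim h^d\sum_{y\in\Gamma:\,x_y\in B(z,CR)}\gamma(y)+\int_{B(z,CR)}|\nabla w|^2.\tag{17}$$

If the condition on $w$ fails, this is (15). Otherwise two values of $u$ in the ball differ by more than $aR^2$. Divide the segment between the two points into $k$ pieces and round to the grid. This gives $x,x'\in\Gamma\cap B(z,2R)$ with

$$u(x')-u(x)>aR^2/k,\qquad|x-x'|\lesssim R/k+h .$$

Let $y\in\Gamma$ satisfy $|x_y-x|\le R/k^2$. By (4), (10) and (16),

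$$\mathbb E_*[u|y]\le u(x)+C(R^2/k^2+RH).$$

Restricting the lifted sum to $B(x',H)$, the same estimates give

$$\varepsilon\log\mathbb E_*[e^{u/\varepsilon}|y]\ge u(x')-C(R^2/k^2+RH).$$

Fix $k$ large and then $T_0\ge C_0k^2$ large. Then $\gamma(y)\ge aR^2/(2k)$, and (12) proves (17).

Apply Vitali's covering lemma to the balls $B(z,CR)$, where $B(z,R)$ is maximal and $B(z,2R)$ meets $Q$. We obtain disjoint balls $B(z_i,CR_i)$ such that $r\le\sup_i4R_i1_{B(z_i,C'R_i)}$ on $Q$. They lie in an $O(1)$-neighborhood of $Q$. By (13), (14) and (17),

$$\int_Qr^2\lesssim\sum_iR_i^{d+2}\lesssim\mathcal E .$$

*Step 2: the finest layer.* For a basic cell $Z\subset Q$ of layer $m$, let $e(Z)$ be $H^{-2}$ times the variance of $u$ over the grid points of the concentric cube $3Z$. The contribution of $Z$ to the last two terms of the lemma is $O(H^de(Z))$.

If $r>T_0H$ on all of $Z$, then (16) gives $H^de(Z)\lesssim\int_Zr^2$. Otherwise pick $z\in Z$ with $r(z)\le T_0H$, and let $y\in\Gamma$ satisfy $x_y\in B(z,C_0H)$. Put $\bar u=\mathbb E_*[u|y]$. By (4), (10) and (16), $|u-\bar u|\lesssim\varepsilon$ on $3Z$. So $e(Z)\lesssim\varepsilon$, and

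$$e^{\gamma(y)/\varepsilon}-1=\mathbb E_*\big[\Phi((u-\bar u)/\varepsilon)\,\big|\,y\big]\gtrsim e(Z)/\varepsilon .$$

Hence $e(Z)\lesssim\gamma(y)$. By (12) there are $\asymp(H/h)^d$ such points $y$, and each serves $O(1)$ cells. Summing and using (14) completes the proof. ∎

We need a second covering. Consider the points with $r>T_0H$ in a fixed neighborhood of $Q$ that contains all $x_y$ with $y\in Y$. By Vitali's lemma they are covered by balls

$$\mathcal B_i=B(x_i,r_i/2),\qquad r_i=r(x_i)>T_0H,$$

such that the balls $B(x_i,r_i/10)$ are disjoint. On $\mathcal B_i$ we have $r_i/2\le r\le3r_i/2$. Lemma 3.10 gives

$$\sum_ir_i^{d+2}\lesssim\mathcal E.\tag{18}$$

**Lemma 3.11 (Localization).** Let $R\ge\max(r(z),T_0H)$. Then

$$(\mu_\alpha+\rho_\alpha)(B(z,R))\lesssim R^d,\tag{19}$$

$$\tilde p_\alpha(x|y)\lesssim(h/H)^d\exp\Big(\frac{8R^2-|x-z|^2}{4A\varepsilon}\Big)\quad\text{whenever }x_y\in B(z,R).\tag{20}$$

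*Proof.* We have $\tilde p_\alpha\propto e^{u/\varepsilon}\tilde p_*$. If $x_y\in B(z,R)$, then by (10) the normalizing sum is $\gtrsim\exp(\min_{B(z,2R)}u/\varepsilon)$. Calmness gives $u(x)-\min_{B(z,2R)}u\le a(4R^2+|x-z|^2)$. Now (20) follows from (10) and $|x-x_y|^2\ge|x-z|^2/2-R^2$.

The bound on $\mu_\alpha$ in (19) follows from Lemma 3.6. By (12), the points $y$ with $x_y\in B(z,4R)$ contribute $O(R^d)$ to $\rho_\alpha$. If $s=|x_y-z|>4R$, use calmness of $B(z,2s)$ in the same way to get

$$\tilde p_\alpha(B(z,R)|y)\lesssim(R/H)^de^{-s^2/(4A\varepsilon)}.$$

By (4) and (12), these points also contribute $O(R^d)$. ∎

### 3.5 Convergence of the multilevel algorithm

The first part of the next proposition says that the cell residuals detect the whole gap. The second says that a step of fixed length realizes the predicted gain, up to a controlled error.

**Proposition 3.12.** Let $\alpha$ be normalized and $P=P_c+P_f$.

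1. $G\lesssim P$.
2. For every sufficiently large $T$ there is $C_T=C_T(d,\sigma,M)$ such that, for $0<\theta\le1/T$,
$$F(\alpha+\theta w)-F(\alpha)\ge\theta P_c-\big(C\theta/T+C_T\theta^2\big)\mathcal E .$$
The constant $C$ does not depend on $T$.

*Proof of 1.* Concavity gives $G\le\langle u,\rho_\alpha-\mu_\alpha\rangle$. Put $U_\ell=I_\ell U$ for $\ell<m$ and $U_m=U$. Expand layer by layer:

$$U=U_0+\sum_{\ell=1}^m(U_\ell-U_{\ell-1})=\sum_Ks_K\chi_K .$$

If $L=1$, then $U_0$ is constant. By Lemma 3.6 it does not contribute to the pairing, and we drop it. If $L>1$, then $u$ and $\lambda$ are bounded, so (14) gives $\|U_0\|^2\lesssim h^d\sum_Xu^2\lesssim G$. In both cases Lemmas 2.3 and 3.10 yield

$$\sum_Ks_K^2R_K^{d-2}\lesssim\mathcal E .$$

On the layers $\ell\ge1$, the coefficient $s_K$ is a difference of two averages of $u$ over $B(z_K,CR_K)$. On layer $0$ it is $O(1)$. So (16) gives

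$$|s_K|\lesssim R_K\big(R_K+r(z_K)\big),\qquad|u(x)-U(x)|\lesssim H\big(H+r(x)\big).\tag{21}$$

Let $T\ge2T_0$. We split the pairing into three parts.

*Cells with $r(z_K)\le TR_K$.* If $t_K$ is truncated, then $|b_K|=t_Kb_K/R_K^2$. If it is not, then $|b_K|\lesssim|t_K|R_K^{d-2}$. By (21), (13) and the Cauchy–Schwarz inequality, these cells satisfy

$$\sum|s_Kb_K|\lesssim TP_c+\sqrt{P_c\mathcal E}.$$

*Points with $r(x)\le TH$.* Write

$$\rho_\alpha-\mu_\alpha=(\sqrt{\rho_\alpha}-\sqrt{\mu_\alpha})^2+2\sqrt{\mu_\alpha}\,(\sqrt{\rho_\alpha}-\sqrt{\mu_\alpha}).$$

By (21) and Lemma 3.10, the remainder $u-U$ contributes $O(TP_f+\sqrt{P_f\mathcal E})$ on these points.

*All other cells and points.* If $r(z_K)>TR_K$ and $x\in K$, then $r(x)\asymp r(z_K)$ and $R_K\le2r(x)/T$. Also $|s_K|\lesssim R_Kr(x)$. The hat functions of one layer sum to one, and the lengths $R_\ell$ form a geometric sequence. At points with $r(x)>TH$ we have $|u-U|\lesssim r^2/T$. By (18) and (19), the total contribution is

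$$\lesssim\frac1T\sum_{x:\,r(x)>T_0H}r(x)^2(\mu_\alpha+\rho_\alpha)(x)\lesssim\frac1T\sum_ir_i^{d+2}\lesssim\frac{\mathcal E}T .$$

Altogether $G\le C(TP+\sqrt{P\mathcal E}+\mathcal E/T)$, where $\mathcal E\le G+P$. A large fixed $T$ gives $G\lesssim P$.

*Proof of 2.* Define

$$\Psi_\theta(y)=\varepsilon\log\mathbb E_\alpha[e^{\theta w/\varepsilon}|y]-\theta\,\mathbb E_\alpha[w|y].$$

This quantity is nonnegative, bounded, convex in $\theta$ and zero at $\theta=0$. Since $w$ is bounded and $\lambda\ge1$, Taylor expansion of (2) and Jensen's inequality give

$$F(\alpha+\theta w)-F(\alpha)\ge\theta P_c-Ch^d\sum_{y\in Y}\Psi_\theta(y)-C\theta^2\langle w^2,\mu_\alpha+\rho_\alpha\rangle.\tag{22}$$

*The last term.* On $\mathcal B_i$, calmness bounds $w^2$ by twice its mean over $B(x_i,r_i/10)$ plus $O(r_i^4)$. Each remaining point lies in a basic cell of layer $m$ that contains a point with $r\le T_0H$. By (19) such a cell has mass $O(H^d)$. On it $w$ is multilinear, so $w^2$ is at most a constant times its mean. Using (13), (18), (19) and $r\lesssim1$,

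$$\langle w^2,\mu_\alpha+\rho_\alpha\rangle\lesssim\|w\|^2+\sum_ir_i^{d+4}\lesssim\mathcal E .$$

*Points $y$ with $r(x_y)\le TH$.* From $\log s\le s-1$ we get

$$\Psi_\theta(y)\le\varepsilon\,\mathbb E_\alpha\big[\Phi(\theta(w-w(x_y))/\varepsilon)\,\big|\,y\big].$$

Calmness gives $|w(x)-w(x_y)|\le C_1(T^2H^2+|x-x_y|^2)$. Take $T\ge16AC_1$. Use $\Phi(s)\le s^2e^{|s|}$ and (20) with $z=x_y$ and $R=TH$. This gives

$$\Psi_\theta(y)\le C_T\frac{\theta^2}\varepsilon\,(h/H)^d\sum_{x\in\Gamma}e^{-|x-x_y|^2/(8A\varepsilon)}\,|w(x)-w(x_y)|^2 .$$

For integers $j\ge1$ and $|x-x_y|\le jH$, the inverse estimate on layer $m$ gives

$$|w(x)-w(x_y)|^2\lesssim j^2H^{2-d}\int_{B(x_y,CjH)}|\nabla w|^2 .$$

Sum over $y$ with (12), and then over $j$ against the Gaussian weight. These points contribute at most $C_T\theta^2\|\nabla w\|^2\le C_T\theta^2\mathcal E$ to $h^d\sum\Psi_\theta$.

*Points $y$ with $r(x_y)>TH$.* Here no useful pointwise curvature bound is available, and we use convexity in $y$ instead. Assign $y$ to a ball $\mathcal B_i\ni x_y$. Put $z=x_i$ and $R=r_i$, so that $R>TH/2$. By Jensen's inequality and (4),

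$$e^{\Psi_{1/T}(y)/\varepsilon}\lesssim\sum_{x,x'\in\Gamma}e^{(w(x)-w(x'))/(T\varepsilon)}\,\tilde p_\alpha(x|y)\,\tilde p_\alpha(x'|y).\tag{23}$$

Let $s^2=|x-z|^2+|x'-z|^2$. If $s>8R$, calmness gives $|w(x)-w(x')|\le2C_1s^2$. By (20), the product of the kernels is then $\lesssim(h/H)^{2d}e^{-3s^2/(16A\varepsilon)}$. Since $T\ge16AC_1$, these pairs contribute $O(1)$ to (23).

If $s\le8R$, then $|w(x)-w(x')|/T\le t\max_k|(x-x')\cdot e_k|$, where the $e_k$ are the coordinate vectors and $t\asymp R/T$. Since $R/T>h/2$, we may take $t$ to be a multiple of $h$. Introduce the convex function

$$\psi(y)=\varepsilon\log\sum_{x\in\Gamma}f(x)e^{(x\cdot y-|x|^2/2+\alpha(x))/\varepsilon}$$

and its second differences $\delta_k\psi(y)=\psi(y+te_k)+\psi(y-te_k)-2\psi(y)\ge0$. Under the product kernel, the mean of $e^{\pm t(x-x')\cdot e_k/\varepsilon}$ is exactly $e^{\delta_k\psi(y)/\varepsilon}$. Hence

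$$\Psi_{1/T}(y)\le C\varepsilon+\sum_{k=1}^d\delta_k\psi(y).$$

By (11), the points assigned to $\mathcal B_i$ lie in a cube of side $O(R)$, and $|x_y-z|\lesssim R$ on the $t$-neighborhood of this cube. The gradient $\nabla\psi(y)$ is the mean of $\tilde p_\alpha(\cdot|y)$. So (20), applied with radius $CR$, gives $|\nabla\psi-z|\lesssim R$ on that neighborhood.

Along a grid line of the cube in direction $e_k$, the sum $h\sum\delta_k\psi$ telescopes. It is at most $t^2\operatorname{osc}\partial_k\psi\lesssim t^2R$. Summing over the lines and directions gives

$$h^d\sum_{y\text{ assigned to }\mathcal B_i}\Psi_{1/T}(y)\lesssim(\varepsilon+t^2)R^d\lesssim r_i^{d+2}/T^2 .$$

Convexity in $\theta$ gives $\Psi_\theta\le\theta T\,\Psi_{1/T}$. By (18), all points with $r(x_y)>TH$ contribute $O(\theta\mathcal E/T)$. Inserting the three estimates into (22) proves the claim. ∎

*Proof of Theorem 3.2.* By Proposition 3.12(1), $\mathcal E\lesssim P$. In part 2 choose first $T$ large and then $\theta_0\le\min(1/4,1/(2T))$ small, so that

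$$F(\alpha+2\theta w)-F(\alpha)\ge2\theta P_c-\theta P\qquad\text{for }\theta\le\theta_0 .$$

The argument of $\mathsf N$ in step 3 is the midpoint of $\alpha+\frac12\sum v_J$ and $\alpha+2\theta w$. Concavity, Corollary 3.5 and Lemma 3.6 give

$$F(\alpha^{k+1})-F(\alpha^k)\ge\tfrac14P_f+\theta P_c-\tfrac\theta2P\ge\tfrac\theta2P\ge c_*\theta\,G(\alpha^k).$$

Finally, for $\alpha=\alpha^0$, Lemma 3.6 gives $G\le\langle u,\rho_\alpha-\mu_\alpha\rangle\lesssim L^d$. ∎

The value of $\theta_0$ need not be known. If $\theta\in[0,1]$ is chosen to maximize $F(\alpha+\frac14\sum v_J+\theta w)$, the proof gives the factor $1-c_*\theta_0$. This is the comparison argument used for adaptive weights in [19].

**Remark 3.13 (Comparison with Sinkhorn).** The derivative of $\mathsf S$ at $\alpha_*$ is $v\mapsto\kappa^2\,\mathbb E[\mathbb E[v|y]|x]$, with expectations under $\pi_*$. It is self-adjoint on $L^2(\mu_*)$ and preserves functions of mean zero. Test it with $\cos(\pi x_1)$ minus its mean. By (4) and (10), for small $\varepsilon$ there is an eigenvalue of at least $1-C\varepsilon$ on this subspace. So in every instance covered by Theorem 3.2, the local rate of Sinkhorn is no better than $1-C\varepsilon$, with or without the optimal additive constant.

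## 4 Implementation and complexity

Each hat function is a combination of $O(1)$ hat functions of the next finer layer. All numbers $\langle\chi_K,\mu_\alpha\rangle$ and $\langle\chi_K,\rho_\alpha\rangle$, and then $w$, can therefore be computed in $O(N)$ operations. By (3), $\rho_\alpha$ is obtained from $\mathsf S\alpha$. An iteration of the explicit variant thus costs two Sinkhorn iterations plus $O(N)$. Below, arithmetic operations, comparisons, $\exp$ and $\log$ have unit cost.

**Corollary 4.1.** Let Assumption 2.1 hold with $\varepsilon\le Mh^2$, and let $\delta\in(0,1/2)$. From any initialization, the explicit variant with $\theta=\theta_0$ and truncated sums computes a potential with $G\le\delta L^d$ in

$$O\big(N\log(1/\delta)\sqrt{\log(N/\delta)}\big)$$

operations.

*Proof.* The cost is separable, so a transform consists of $d$ passes of one-dimensional transforms

$$y\mapsto\varepsilon\log\sum_xe^{(xy-\phi(x))/\varepsilon}$$

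on lines with $n_0=L/h$ points. Each pass is nonexpansive in the supremum norm.

Compute the convex envelope $\hat\phi$, the conjugate $\phi^*$ and its maximizers in $O(n_0)$ operations [18]. For each $y$, keep only those $x$ with $\hat\phi(x)+\phi^*(y)-xy\le\tau$. They form an interval around a maximizer. The error is at most $\varepsilon n_0e^{-\tau/\varepsilon}$.

We count the retained pairs with Minty's change of variables, as in [6]. Two retained pairs satisfy $(x-x')(y-y')\ge-2\tau$. If also $x+y=x'+y'$, then $|x-x'|\le\sqrt{2\tau}$. So there are $O(n_0(1+\sqrt\tau/h))$ retained pairs, whatever $\phi$ is. With $\tau=C\varepsilon\log(N/\delta)$, a transform costs $O(N\sqrt{\log(N/\delta)})$ and has error at most $\eta=c'\delta\varepsilon^2$.

It remains to follow this error. The map $\mathsf N$ is $O(1)$-Lipschitz in the supremum norm and is evaluated with error $O(\eta/\varepsilon)$, including the thresholds $a_\pm$. Each computed iterate is therefore within $O(\eta/\varepsilon)$ of a normalized potential $\alpha^k$. By (3) and the truncation in step 2, the argument of $\mathsf N$ is an $O(1/\varepsilon)$-Lipschitz function of $(\alpha,\mathsf S\alpha)$. Near normalized potentials, $G$ is $O(L^d)$-Lipschitz. Hence

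$$G(\alpha^{k+1})\le(1-c_*\theta_0)\,G(\alpha^k)+CL^d\eta/\varepsilon^2 ,$$

and $O(\log(1/\delta))$ iterations suffice. ∎

**Conclusion.** Parallel cell problems, together with one truncated mass mismatch per cell and layer, solve entropic unbalanced transport at a global linear rate that is uniform in the resolution, the regularization and the marginal penalty. No layer coarser than the transport length is needed.

The theorem concerns Algorithm 1 and makes no claim about the unmodified primal iteration of [19]. Its constants come from a compactness argument and are not explicit, and we have not tested the method numerically. Hölder continuity enters only through (5), so the theorem holds for any weights comparable to $h^d$ that satisfy this estimate. Densities with zeros or jumps are not covered in general.
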